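# On the Power of Un-Noising: Local ε versus Central ε² in Pure Label Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Labels released by randomized response can often be "un-noised" with the help of public features. We determine how powerful this attack is, measuring an attack by its expected number of wrong labels. For any finite label set and $\epsilon\le1$, un-noising at level $\epsilon$ matches every attack on every pure label-private mechanism that a trusted curator runs at level $c\epsilon^2$, where $c>0$ is universal. The match holds on every dataset, up to a constant factor in the error. Conversely, a curator at level $O(\epsilon^2)$ can match every attack on every $\epsilon$-local protocol. For binary labels, the threshold in the first statement is exactly $\log\cosh(\epsilon/2)$ for every $\epsilon$, and the threshold in the second is $(1+o(1))\epsilon^2/2$ as $\epsilon\to0$. We also bound label inference under arbitrary correlations by what a random subsample of the labels reveals, and find the exact sampling rate needed. Finally, for classification on a finite domain with access to unlabeled data and $\epsilon\le 1$, we show that a curator changes the number of labels needed by a factor of order $1/\epsilon$, up to a constant factor in the error on each distribution. This holds for any number of classes. Our reductions are information-theoretic.

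## 1 Introduction

Differential privacy (DP) can be enforced by a curator who sees the raw data, or by the users themselves before they report anything. These are the central and the local model, and in general the first can learn from exponentially fewer examples [16]. In *label* differential privacy [8, 2] the features are public and only the labels are protected. Either trust model can be used, and the standard local mechanism is randomized response, which flips each label at random.

Busa-Fekete, Muñoz Medina, Syed and Vassilvitskii [6] pointed out that public features let an adversary undo much of this noise. They measured the resulting privacy loss through the conditional distribution of a label given its features, treating that distribution as known to the adversary. This leaves open how much can be un-noised when the adversary must learn the pattern from the noisy labels themselves.

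A variant of their example suggests an answer. Place the users on a line, and label them by an unknown threshold. After randomized response at a small level $\epsilon$, the threshold can be located to within about $1/\epsilon^2$ users. A curator at level $a$ can publish it to within about $1/a$ users. So the noisy labels reveal as much as a curator could reveal at level $a\approx\epsilon^2$.

We show that this is true of every pattern in the labels. All our results concern pure DP and finite label sets.

- Un-noising matches every attack on every central mechanism whose level is below a threshold, which is of order $\epsilon^2$ for $\epsilon\le1$ (Theorem 1). The expected number of wrong labels grows by at most a constant factor on every dataset. For binary labels the threshold is exactly $\log\cosh(\epsilon/2)$ (Theorem 3).
- In the same sense, a mechanism at level $a$ reveals no more than publishing each label with probability $\lambda>1-e^{-a}$. This rate is also exact (Theorems 2 and 3).
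- A curator at level $O(\epsilon^2)$ matches every attack on every interactive $\epsilon$-local protocol. For binary labels we find the optimal leading constant as $\epsilon\to0$ (Theorem 4).
- For classification on a finite domain, with unlabeled data and privacy levels at most 1, the achievable error is governed by $na$ in the central model and by $n\epsilon^2$ in the local model, where $n$ is the number of labels. These two budgets are interchangeable up to constants, at the cost of a factor $1+\gamma$ in the error on each distribution (Theorem 5). The constants depend only on $\gamma$.

The bounds on label inference and reconstruction in [24, 5, 22] assume independent records, so the noisy labels of other users say nothing about the target. For correlated records, there are $O(an)$ bounds on mutual information [17], and bounds on individual inference under restrictions on the correlations [12]. Wang, Ying and Zhang [23] determine the best central level for a given Hamming error up to an additive term, which is infinite for priors without full support. Central and local label-private learning have been analyzed through worst-case rates for VC classes [8, 2], nonparametric classes [27] and convex losses [9]. The quantity $n\epsilon^2$ is familiar from lower bounds for local protocols [10, 4]. We instead give reductions in both directions that hold instance by instance. They need no hypothesis class and lose no logarithmic factors.

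Our proofs use several known ideas. The inequality behind our attack is the packing argument [13, 1], and its analysis follows the PAC-Bayesian analysis of tempered posteriors [26, 7]. Mir [19] observed that the optimal rate–distortion channel is an exponential mechanism [18], and we combine this with an information bound in the style of Yang and Barron [25]. Private relabeling of unlabeled examples appears in [3]. The main new steps are to use the diagonal of an arbitrary private mechanism as a prior for un-noising (Lemma 1), and a transport inequality for randomized response (Lemma 3).

## 2 Privacy and label inference

Fix $n$ users and their public features. All mechanisms and attacks may depend on these features. The labels form a vector $y\in\mathcal Y^n$, where $2\le|\mathcal Y|<\infty$, and $d$ denotes Hamming distance. A mechanism $M$ has countably many outputs and returns $o$ with probability $M(o|y)$. Logarithms are natural and privacy levels are positive.

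**Definition 1.** *A mechanism $M$ is $a$-label DP if $M(o|y)\le e^{a\,d(y,y')}M(o|y')$ for all $o,y,y'$. It is an $\epsilon$-local protocol if it is $\epsilon$-label DP and $M(o|y)=\prod_i f_i(o,y_i)$ for some nonnegative functions $f_i$.*

The transcript of any interactive protocol in which each user sees only their own label and the public messages has this product form.

**Definition 2.** *A reconstruction is a mechanism $M$ with outputs in $\mathcal Y^n$. Its error on $y$ is $\mathrm{err}_M(y)=\mathbf E\,d(y,M(y))$. An attack on a mechanism $R$ is a reconstruction obtained by post-processing the output of $R$.*

Every attack on an $a$-label DP mechanism is an $a$-label DP reconstruction. We compare errors at every $y$, so our bounds can be averaged over any joint distribution of the labels.

For binary labels, randomized response $\mathrm{RR}_\epsilon$ flips each label independently with probability $\pi=1/(1+e^\epsilon)$. For $|\mathcal Y|>2$, it applies binary randomized response at level $\epsilon/2$ to each bit of the one-hot encoding of each label [11]. Both versions are $\epsilon$-local protocols. Define
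$$B(\epsilon)=\log\cosh(\epsilon/2),\qquad K(\epsilon)=\epsilon\tanh(\epsilon/2).$$
These are the Bhattacharyya distance and the KL divergence between the two output distributions of a flipped bit. For small $\epsilon$ they are about $\epsilon^2/8$ and $\epsilon^2/2$. The second is the term $h(\pi)$ in the expected privacy loss of [6]. We write $B_{\mathcal Y}(\epsilon)=B(\epsilon)$ for binary labels and $B_{\mathcal Y}(\epsilon)=2B(\epsilon/2)$ otherwise.

The following fact is due to Kairouz, Oh and Viswanath [15].

**Fact 1.** *If each label is restricted to two possible values, every $\epsilon$-local protocol is a post-processing of binary $\mathrm{RR}_\epsilon$. Consequently, for any $\mathcal Y$, every attack $A$ on an $\epsilon$-local protocol satisfies $\mathrm{KL}(A(y)\|A(y'))\le K(\epsilon)\,d(y,y')$.*

All proofs, including a short proof of this fact, are in the appendices.

## 3 What can be un-noised

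Suppose a curator runs an $a$-label DP reconstruction $M$, and we want to imitate it from noisy labels. We give each candidate $z$ the weight $M(z|z)$, the probability that the curator would recover $z$ if $z$ were the truth. These weights need not sum to one. However, privacy limits how much weight can lie near any one dataset, and that is enough.

**Lemma 1.** *Let $M$ be an $a$-label DP reconstruction. Let $R$ be a mechanism and $\Phi(o,z)$ a real-valued score. Suppose there are $b>a$ and $c\ge0$ such that for all $y,z$, with $O=R(y)$, the difference $D_z=\Phi(O,z)-\Phi(O,y)$ satisfies*
$$\mathbf E\,e^{-D_z}\le e^{-b\,d(y,z)},\qquad \mathbf E\,D_z\le c\,d(y,z).\tag{1}$$
*Let $A$ be the attack on $R$ that outputs $z$ with probability proportional to $M(z|z)\,e^{-\Phi(O,z)}$. Then for every $y$,*
$$\mathrm{err}_A(y)\le\frac{a+c}{b-a}\,\mathrm{err}_M(y)\qquad\text{and}\qquad A(y|y)\ge M(y|y).$$

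Scoring each candidate by its disagreements with the noisy labels gives our main theorem.

**Theorem 1.** *Let $a<B_{\mathcal Y}(\epsilon)$ and $\theta=\sqrt{a/B_{\mathcal Y}(\epsilon)}$. For every $a$-label DP reconstruction $M$ there is an attack $A$ on $\mathrm{RR}_\epsilon$ such that, for all $y\in\mathcal Y^n$,*
$$\mathrm{err}_A(y)\le\frac{1+2\theta}{1-\theta}\,\mathrm{err}_M(y)\qquad\text{and}\qquad A(y|y)\ge M(y|y).$$

The factor tends to 1 as $a/B_{\mathcal Y}(\epsilon)\to0$, and there is no loss in the probability of recovering all the labels. Only the attack depends on $M$. Thus one release of noisy labels can stand in for any curator below the threshold, including one designed later or with newly published features.

The same lemma gives a privacy guarantee for the curator. Let $\mathrm{Sub}_\lambda$ publish each pair $(i,y_i)$ independently with probability $\lambda$.

**Theorem 2.** *Let $1-e^{-a}<\lambda\le1$. There is a finite constant $C(a,\lambda)$, independent of $n$ and $\mathcal Y$, with the following property. For every $a$-label DP reconstruction $M$ there is an attack $A$ on $\mathrm{Sub}_\lambda$ such that, for all $y$,*
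$$\mathrm{err}_A(y)\le C(a,\lambda)\,\mathrm{err}_M(y)\qquad\text{and}\qquad A(y|y)\ge M(y|y).$$
*If $\lambda>a$, we can take $C(a,\lambda)=(1+\theta)/(1-\theta)^2$ with $\theta=\sqrt{a/\lambda}$.*

So labels that remain hard to predict after a random $\lambda$ fraction is disclosed remain hard to predict after any $a$-label DP release, however they are correlated. The guarantee also applies to any group of users, by fixing the labels outside the group. The comparison is then with an adversary who knows all outside labels and a random $\lambda$ fraction of the labels inside.

Beyond these thresholds, a curator can reveal almost all labels while the other release leaves a constant fraction hidden.

**Theorem 3.** *Let $\mathcal Y=\{0,1\}$. Let $R$ be $\mathrm{RR}_\epsilon$ with $a>B(\epsilon)$, or $\mathrm{Sub}_\lambda$ with $\lambda<1-e^{-a}$. There is $c_0>0$ such that for every $\zeta>0$ there are $n$, a set $\mathcal C\subseteq\{0,1\}^n$ and an $a$-label DP reconstruction $M$ for which:*

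1. *$\mathrm{err}_M(y)\le\zeta n$ for all $y\in\mathcal C$;*
2. *every attack on $R$ has error at least $c_0n$ on average over $\mathcal C$.*

By Fact 1, the bound for $\mathrm{RR}_\epsilon$ holds for every $\epsilon$-local protocol. Hence $\log\cosh(\epsilon/2)$ is the exact threshold for binary labels, even with interaction. The same example can be placed in any larger label set. Since $2B(\epsilon/2)\ge B(\epsilon)/2$, the threshold of Theorem 1 is then within a factor of two of the best possible.

## 4 From expected to worst case privacy loss

We now turn to the reverse direction. A flipped label has worst case privacy loss $\epsilon$, but its expected privacy loss is only $K(\epsilon)$. A curator can turn a bound on expected loss into a worst case guarantee, provided the bound scales linearly with the number of changed labels.

**Lemma 2.** *Let $A$ be a reconstruction with $\mathrm{KL}(A(y)\|A(y'))\le\kappa\,d(y,y')$ for all $y,y'$. For every $a>2\kappa$ there is an $a$-label DP reconstruction $M$ with $\mathrm{err}_M(y)\le\frac{a}{a-2\kappa}\,\mathrm{err}_A(y)$ for all $y$.*

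The factor 2 in the condition $a>2\kappa$ comes from the exponential mechanism. For binary labels and small $\epsilon$ we recover it by making the curator's output have the same distribution as its input. The analysis rests on the following inequality.

**Lemma 3.** *Let $Y,Y'\in\{0,1\}^n$ be jointly distributed with equal marginals, and let $\tilde Y=\mathrm{RR}_\epsilon(Y)$. Then*
$$I(Y;\tilde Y)\le I(Y;Y')+2B(\epsilon)\,\mathbf E\,d(Y,Y').$$

Without equal marginals, the usual argument gives the coefficient $K(\epsilon)$, which is about twice as large for small $\epsilon$. When $Y$ is uniform on a linear code, the lemma bounds the weight enumerator by a conditional entropy. Samorodnitsky [20] proved bounds of that kind for linear codes on the erasure channel. Here we need arbitrary distributions.

**Theorem 4.** *Let $A$ be an attack on an $\epsilon$-local protocol.*

1. *For any $\mathcal Y$ and any $a>2K(\epsilon)$, there is an $a$-label DP reconstruction $M$ with $\mathrm{err}_M(y)\le\frac{a}{a-2K(\epsilon)}\,\mathrm{err}_A(y)$ for all $y$.*
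2. *For binary labels and any $a>4B(\epsilon)$, there is an $a$-label DP reconstruction $M$ with $\mathrm{err}_M(y)\le\frac{2a}{a-4B(\epsilon)}\,\mathrm{err}_A(y)$ for all $y$.*

*If $a<K(\epsilon)$, no such statement holds with a factor independent of $n$, even for binary labels.*

Since $4B(\epsilon)\le\epsilon^2/2$ and $K(\epsilon)=\epsilon^2/2-O(\epsilon^4)$, the binary threshold is $\epsilon^2/2+O(\epsilon^4)$. We do not determine its exact value for fixed $\epsilon$. It lies between $K(\epsilon)$ and $\min\{4B(\epsilon),\epsilon\}$.

Theorems 1 and 4 extend the no-free-lunch principle of [6] to adversaries who must learn from the release. For $\epsilon\le1$, and up to constant factors, a distribution of labels resists un-noising at level $\epsilon$ exactly when no curator at level $\epsilon^2$ can publish good predictions of those labels.

## 5 The value of a curator in classification

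Let $\mathcal X$ be a finite feature space. None of our bounds depends on its size. A learner $L$ receives $n$ labeled examples and some number of unlabeled examples, drawn independently from a distribution $\mathbf P$ on $\mathcal X\times\mathcal Y$. It outputs a classifier $f\colon\mathcal X\to\mathcal Y$. Let $\mathrm{risk}_{\mathbf P}(L)$ be the probability that $f$ misclassifies a fresh example, averaged over the training data and the learner's randomness.

**Definition 3.** *A learner is central at level $a$ if, for every choice of all the features, its output is an $a$-label DP function of the $n$ labels. Its budget is $na$. A learner is local at level $\epsilon$ if, for every choice of the features, its output is a post-processing of an $\epsilon$-local protocol. Its budget is $n\epsilon^2$.*

**Theorem 5.** *There is a universal constant $C$ such that the following holds. Let $L$ be a central or local learner with $n$ labeled examples and budget $T$. Let $\gamma\in(0,1]$ and $m\ge2$.*

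1. *If $\epsilon\le1$ and $m\epsilon^2\ge CT/\gamma^3$, there is a local learner $L'$ that sees its $m$ labels only through $\mathrm{RR}_\epsilon$ and satisfies (2).*
2. *If $a\le1$ and $ma\ge CT/\gamma^2$, there is a central learner $L'$ at level $a$ with $m$ labeled examples that satisfies (2).*

*Here the guarantee is*
$$\mathrm{risk}_{\mathbf P}(L')\le(1+\gamma)\,\mathrm{risk}_{\mathbf P}(L)\quad\text{for every }\mathbf P.\tag{2}$$
*In both cases $L'$ uses $O((n+m)/\gamma)$ unlabeled examples in addition to those of $L$.*

Fix $\gamma$ and use the same level $\epsilon\le1$ in both models. Any central learner with $n$ labels can then be replaced by randomized response with $O(n/\epsilon)$ labels. Any local learner with $n$ labels can be replaced by a central learner with $O(1+\epsilon n)$ labels. In this sense a curator saves a factor of order $1/\epsilon$ on every classification problem. Part 1 also shows that interaction in the local model saves at most a constant factor, however many classes there are.

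The guarantee (2) is multiplicative in the risk. It does not compare excess risk over the Bayes classifier. We also make no claim about running time or about approximate DP.

## A Proofs for Sections 2 and 3

**Proof of Fact 1.** Identify the two values of each label with $0$ and $1$, and let $o$ be a possible output. Privacy implies that $f_i(o,0)/f_i(o,1)\in[e^{-\epsilon},e^\epsilon]$. So the vector $f_i(o,\cdot)$ is a nonnegative combination of $(1-\pi,\pi)$ and $(\pi,1-\pi)$. Expanding the product gives
$$M(o|y)=\sum_u J(o,u)\,\mathrm{RR}_\epsilon(u|y)$$
with $J\ge0$. The matrix of $\mathrm{RR}_\epsilon$ is stochastic and invertible, so summing over $o$ gives $\sum_oJ(o,u)=1$. Thus $J$ is a post-processing. For the second claim, restrict each label to two values that include $y_i$ and $y_i'$, and apply data processing. ∎

**Proof of Lemma 1.** Fix $y$, and write $w(z)=M(z|z)$ and $d_z=d(y,z)$. Privacy gives
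$$e^{-ad_z}w(z)\le M(z|y)\le e^{ad_z}w(z).\tag{3}$$
In particular, $w$ is not identically zero and $\sum_z w(z)e^{-ad_z}\le1$.

Given $O$, the attack samples from $p(z)=w(z)e^{-D_z}/\Lambda$, where $\Lambda=\sum_zw(z)e^{-D_z}$. By Jensen's inequality,
$$(b-a)\sum_zp(z)\,d_z\le\log\sum_zw(z)\,e^{(b-a)d_z-D_z}-\log\Lambda.\tag{4}$$
By Jensen's inequality and (1), the first term on the right has expectation at most $\log\sum_zw(z)e^{-ad_z}\le0$. For the second term, (3) gives
$$-\log\Lambda\le-\log\sum_zM(z|y)\,e^{-ad_z-D_z}\le\sum_zM(z|y)\,(ad_z+D_z).$$
By (1), this has expectation at most $(a+c)\,\mathrm{err}_M(y)$, which proves the error bound.

Finally, $\mathbf E\Lambda\le\sum_zw(z)e^{-bd_z}\le1$. Therefore $A(y|y)=w(y)\,\mathbf E[1/\Lambda]\ge w(y)$. ∎

**Proof of Theorem 1.** Let $j=1$ for binary labels and $j=2$ otherwise. The encodings of two distinct labels differ in exactly $j$ bits, and each bit is flipped at level $\epsilon'=\epsilon/j$. Let $\Phi(O,z)$ be $\theta\epsilon'/2$ times the number of bits in which $O$ differs from the encoding of $z$.

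Each bit in which the encodings of $y$ and $z$ differ contributes independently to $D_z$. It contributes $-\theta\epsilon'/2$ if it was flipped and $\theta\epsilon'/2$ otherwise. Hence (1) holds with equality for the constants
$$b_1=j\psi(\theta),\qquad c_1=j\theta K(\epsilon')/2,\qquad\text{where}\quad\psi(t)=\log\frac{\cosh(\epsilon'/2)}{\cosh((1-t)\epsilon'/2)}.$$

The function $\psi$ is concave, with $\psi(0)=0$ and $j\psi(1)=B_{\mathcal Y}(\epsilon)$. Concavity of $\tanh$ on $[0,\infty)$ also gives $\psi'(t)\ge(1-t)K(\epsilon')/2$ on $[0,1]$. Integrating, $b_1\ge(1-\theta/2)c_1\ge c_1/(1+\theta)$. So for every $\theta\in(0,1]$,
$$b_1\ge\theta B_{\mathcal Y}(\epsilon),\qquad c_1\le(1+\theta)\,b_1.\tag{5}$$
With $\theta$ as in the theorem, $a=\theta^2B_{\mathcal Y}(\epsilon)\le\theta b_1$. Lemma 1 now gives the factor $(1+2\theta)/(1-\theta)$. ∎

**Proof of Theorem 2.** Let $\Phi(O,z)$ be $\beta>0$ times the number of published labels that disagree with $z$. Then (1) holds with
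$$b=-\log(1-\lambda+\lambda e^{-\beta}),\qquad c=\lambda\beta.$$
Since $1-\lambda<e^{-a}$, we have $b>a$ for large $\beta$, and Lemma 1 applies. If $\lambda>a$, take $e^{-\beta}=1-\theta$. Then $b\ge\lambda\theta$, $c\le\lambda\theta/(1-\theta)$ and $a=\lambda\theta^2$, so the factor is at most $(1+\theta)/(1-\theta)^2$. ∎

**Proof of Theorem 3.** Let $B_0=B(\epsilon)$ for randomized response and $B_0=-\log(1-\lambda)$ for subsampling. Choose $\kappa,\kappa'$ with $B_0<\kappa<\kappa'<a$.

Divide the users into $N$ blocks of even length $\ell$, so $n=N\ell$. Under $\mathrm{RR}_\epsilon$, call a block *erased* if exactly half its labels are flipped. Under $\mathrm{Sub}_\lambda$, call it erased if none of its labels is published. The erasure probability $p$ is $\binom{\ell}{\ell/2}(\pi(1-\pi))^{\ell/2}$ or $(1-\lambda)^\ell$, respectively. In both cases $p\ge e^{-B_0\ell}/(\ell+1)$. Fix $\ell$ so that $p\ge4e^{-\kappa\ell}$, and let $N\to\infty$.

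*The set $\mathcal C$.* Let $r=\lfloor Np/2\rfloor$, and let $H$ be a uniformly random $r\times N$ matrix over $\mathbb F_2$. Form $\mathcal C$ from $\ker H$ by repeating each coordinate throughout its block. Each nonzero vector lies in $\ker H$ with probability $2^{-r}$, so
$$\mathbf E\sum_{z\in\mathcal C\setminus\{0\}}e^{-\kappa|z|}\le2^{-r}(1+e^{-\kappa\ell})^N\le2\exp\Big(\frac{Np}4-\frac{Np\log2}2\Big)\to0.$$
Fix matrices $H$ for which this sum tends to zero. The minimum distance $\Delta$ of $\mathcal C$ then tends to infinity.

Both $e^{-\kappa|\cdot|}$ and the indicator of the subspace $\mathcal C$ have nonnegative Fourier coefficients on $\mathbb F_2^n$. Their convolution is therefore largest at zero. So for large $N$,
$$\sum_{z\in\mathcal C}e^{-\kappa d(y,z)}\le2\quad\text{for all }y\in\{0,1\}^n.\tag{6}$$

*The curator.* Let $\varphi(t)=1/(1+\zeta e^{\kappa't})$. On input $y$, output each $z\in\mathcal C$ with probability $\varphi(d(y,z))$, and output $\bot$ with the remaining probability. Apart from one nearest codeword, all codewords are at distance at least $\Delta/2$ from $y$. By (6), their total probability is at most $2\zeta^{-1}e^{-(\kappa'-\kappa)\Delta/2}=o(1)$. Since $1-\varphi\ge\zeta/(1+\zeta)$ on $[0,\infty)$, the probability of $\bot$ is
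$$(1-o(1))\,\big(1-\varphi(d(y,\mathcal C))\big),$$
uniformly in $y$. Both $\log\varphi$ and $\log(1-\varphi)$ are $\kappa'$-Lipschitz. So for large $N$ the mechanism is well defined and $a$-label DP. Replace $\bot$ by any fixed vector. On $y\in\mathcal C$ the error is at most $(1-\varphi(0))n\le\zeta n$.

*The attack.* Draw $Y$ uniformly from $\mathcal C$. Tell the adversary the set $E$ of erased blocks, which is independent of $Y$, and the true values of all other blocks. The output of $R$ can be simulated from this information. Indeed, under randomized response an erased block is a uniformly random balanced string, whatever its true value.

The posterior of the block values is uniform on a coset of $\{v\in\ker H:\operatorname{supp}v\subseteq E\}$. This subspace has dimension at least $|E|-r$, so at least $|E|-r$ blocks have a uniformly distributed value. Every attack therefore has expected error at least $\frac\ell2(Np-r)\ge np/4$. Take $c_0=p/4$, which does not depend on $\zeta$. ∎

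## B Proofs for Section 4

We use three standard facts.

First, for any nonzero weights $w\ge0$, sampling $z$ with probability proportional to $w(z)e^{-t\,d(y,z)}$ is $2t$-label DP [18]. The same holds with $d(y,z)$ replaced by any score that changes by at most one when a label changes.

Second, for distributions $\rho,\nu$ and a function $F$,
$$-\log\mathbf E_\nu\, e^{-F}\le\mathbf E_\rho F+\mathrm{KL}(\rho\|\nu),\tag{7}$$
with equality when $\rho\propto\nu e^{-F}$.

Third, the $a$-label DP reconstructions form a compact convex set, and the error is linear in the reconstruction. By the minimax theorem, to obtain $\mathrm{err}_M(y)\le C\,\mathrm{err}_A(y)$ for all $y$, it suffices to find for each prior $\mu$ an $a$-label DP reconstruction $M$ with $\mathbf E_\mu\mathrm{err}_M\le C\,\mathbf E_\mu\mathrm{err}_A$.

**Proof of Lemma 2.** Fix a prior $\mu$, let $Y\sim\mu$, and put $t=a/2$. Choose a probability distribution $w$ that minimizes
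$$\Gamma(w)=-\mathbf E\log\sum_zw(z)\,e^{-t\,d(Y,z)},$$
and let $M(z|y)\propto w(z)e^{-t\,d(y,z)}$. This reconstruction is $a$-label DP.

Draw $Z=M(Y)$ and $V=A(Y)$ independently given $Y$, and let $P_V$ be the distribution of $V$. Using $I(Y;Z)\le\mathbf E\,\mathrm{KL}(M(\cdot|Y)\|w)$ and (7),
$$I(Y;Z)+t\,\mathbf E\,d(Y,Z)\le\Gamma(w)\le\Gamma(P_V)\le I(Y;V)+t\,\mathbf E\,d(Y,V).$$
On the other hand,
$$I(Y;V)-I(Y;Z)\le I(Y;V\mid Z)\le\mathbf E\,\mathrm{KL}\big(A(\cdot|Y)\,\|\,A(\cdot|Z)\big)\le\kappa\,\mathbf E\,d(Y,Z).$$
Combining the two gives $(t-\kappa)\,\mathbf E\,d(Y,Z)\le t\,\mathbf E\,d(Y,V)$. The minimax theorem completes the proof. ∎

**Optimal couplings.** For $t>0$, let $G_t(y,z)=e^{-t\,d(y,z)}$. For each distribution $\mu$ there is a function $x\ge0$, with the same support as $\mu$, such that
$$x(y)\,(G_tx)(y)=\mu(y)\quad\text{for all }y.$$
This is the symmetric Sinkhorn scaling [21]. To obtain it, put $x=e^s$ on the support, where $s$ minimizes the coercive function $\frac12\sum_{y,z}G_t(y,z)e^{s_y+s_z}-\sum_y\mu(y)s_y$.

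Then $\Pi_t(y,z)=x(y)x(z)G_t(y,z)$ is a coupling of $\mu$ with itself. Define $S_t=-2\,\mathbf E_\mu\log(G_tx)(Y)$. For any coupling $\Pi$ of $\mu$ with itself and $(Y,Y')\sim\Pi$, expanding the divergence gives
$$I(Y;Y')+t\,\mathbf E\,d(Y,Y')=S_t+\mathrm{KL}(\Pi\|\Pi_t).\tag{8}$$
So the left side has minimum $S_t$, attained at $\Pi_t$.

**Proof of Lemma 3.** Let $\mu$ be the common marginal. Take $t=2B(\epsilon)$, so that $g:=e^{-t}=4\pi(1-\pi)$, and let $x$ be as above. By (8), it suffices to show $I(Y;\tilde Y)\le S_t$.

Let $W(u|y)$ be the probability that a single label $y$ is reported as $u$. Define
$$E_u=\begin{pmatrix}W(u|0)&g/2\\ g/2&W(u|1)\end{pmatrix},\qquad F_0=\begin{pmatrix}1&g\\ g&g^2\end{pmatrix},\qquad F_1=\begin{pmatrix}g^2&g\\ g&1\end{pmatrix}.$$
All these matrices have positive entries. They are positive semidefinite, since $\det E_u=(g-g^2)/4$ and $\det F_y=0$. Put
$$Q(u)=x^\top(E_{u_1}\otimes\dots\otimes E_{u_n})\,x.$$
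Since $(E_0+E_1)^{\otimes n}=G_t$ and $x^\top G_tx=1$, this is a probability distribution on $\{0,1\}^n$. We will show that for every $y$,
$$\mathrm{KL}\big(\mathrm{RR}_\epsilon(y)\,\|\,Q\big)\le-2\log(G_tx)(y).\tag{9}$$
Averaging over $\mu$ then gives $I(Y;\tilde Y)\le S_t$.

*One label.* Call a $2\times2$ matrix $\sigma$ *admissible* if it is positive semidefinite with nonnegative entries. We claim that for admissible $\sigma$ and $y\in\{0,1\}$,
$$\prod_{u\in\{0,1\}}\left(\frac{\operatorname{tr}(\sigma E_u)}{W(u|y)}\right)^{W(u|y)}\ge\operatorname{tr}(\sigma F_y).\tag{10}$$
The left side is concave and homogeneous of degree one in $\sigma$, hence superadditive, and the right side is linear. The Cholesky decomposition writes $\sigma$ as a sum of two matrices $vv^\top$ with $v\ge0$. So it suffices to treat $\sigma=vv^\top$. By symmetry take $y=0$, and by scaling take $v=(1-q,\,q/g)$ with $q\in[0,1]$. The right side of (10) is then 1.

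Let $\omega=1/g$ and $s(q)=q+(\omega^2-1)q^2$. Let $\xi=W(u|1)/W(u|0)$ with $u\sim W(\cdot|0)$. Then
$$\xi\in\{e^\epsilon,e^{-\epsilon}\},\qquad\mathbf E\,\xi=1,\qquad\mathbf E\,\xi^{-1}=4\omega-3.$$
Using $1/W(u|0)=1+\xi$, we get $v^\top E_uv/W(u|0)=1-q+\xi s$. So the logarithm of the left side of (10) is
$$\phi(q)=\mathbf E\log(1-q+\xi s).$$
We have $\phi(0)=0$. Over the positive common denominator $(1-q+e^\epsilon s)(1-q+e^{-\epsilon}s)$, the numerator of $\phi'(q)$ is
$$\begin{aligned}\mathbf E\big[(\xi s'-1)(1-q+s/\xi)\big]&=(s'-1)(1-q+s)-4(\omega-1)s\\&=2(\omega-1)^2\,q\,\big(1-(\omega+1)q\big)^2\ \ge\ 0.\end{aligned}$$
Hence $\phi\ge0$ on $[0,1]$, which proves (10).

*Many labels.* Fix $y$ and let $U=\mathrm{RR}_\epsilon(y)$. For $0\le k\le n$, define
$$\Psi_k=\mathbf E\log\; x^\top\Big(\bigotimes_{i\le k}\frac{E_{U_i}}{W(U_i|y_i)}\otimes\bigotimes_{i>k}F_{y_i}\Big)x.$$
To compare $\Psi_k$ with $\Psi_{k-1}$, condition on $U_1,\dots,U_{k-1}$. Let $\Omega$ be the tensor product of the factors with $i\ne k$, and let $x_0,x_1$ be the restrictions of $x$ to the two values of coordinate $k$. The matrix $\Omega$ is positive semidefinite with positive entries, so $\sigma=(x_j^\top\Omega\, x_{j'})_{j,j'\in\{0,1\}}$ is admissible and nonzero.

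The quantities inside the logarithms in $\Psi_k$ and $\Psi_{k-1}$ are $\operatorname{tr}(\sigma E_{U_k})/W(U_k|y_k)$ and $\operatorname{tr}(\sigma F_{y_k})$. Thus (10) gives $\Psi_k\ge\Psi_{k-1}$. Since $\Psi_0=2\log(G_tx)(y)$ and $\Psi_n=-\mathrm{KL}(\mathrm{RR}_\epsilon(y)\|Q)$, inequality (9) follows. ∎

**Proof of Theorem 4.** Part 1 follows from Fact 1 and Lemma 2.

For part 2, Fact 1 lets us assume that $A$ is an attack on $\mathrm{RR}_\epsilon$. Fix a prior $\mu$, put $t=a/2$, and let $x$ be the scaling for $G_t$. Define $M(z|y)\propto x(z)e^{-t\,d(y,z)}$ for all $y$. This is $a$-label DP. If $Y\sim\mu$ and $Z=M(Y)$, then $(Y,Z)\sim\Pi_t$.

Let $\tilde Y=\mathrm{RR}_\epsilon(Y)$, and let $Y'$ be a fresh sample from the posterior of $Y$ given $\tilde Y$. Then $Y'\sim\mu$ and $I(Y;Y')\le I(Y;\tilde Y)$. The attack's output has the same expected distance from $Y'$ as from $Y$, so $\mathbf E\,d(Y,Y')\le2\,\mathbf E_\mu\mathrm{err}_A$. By (8), and then Lemma 3 applied to $(Y,Z)$,
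$$\begin{aligned}I(Y;Z)+t\,\mathbf E\,d(Y,Z)&\le I(Y;\tilde Y)+2t\,\mathbf E_\mu\mathrm{err}_A\\&\le I(Y;Z)+2B(\epsilon)\,\mathbf E\,d(Y,Z)+2t\,\mathbf E_\mu\mathrm{err}_A.\end{aligned}$$
Rearranging and applying the minimax theorem proves part 2.

For the last claim, choose $\kappa$ with $a<\kappa<K(\epsilon)$. Take $N=\lceil e^{\kappa\ell}\rceil$ blocks of $\ell$ users, and let $z_j$ be the indicator vector of block $j$. Choose $q\in(\pi,1-\pi)$ with $\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(\pi))>\kappa$. This is possible because the divergence equals $K(\epsilon)$ at $q=1-\pi$.

The attack outputs $z_j$ for the first block $j$ that has at least $q\ell$ noisy ones, and outputs $z_1$ if there is no such block. By the law of large numbers, the Chernoff bound and a union bound, it recovers each $z_j$ with probability $1-o(1)$ as $\ell\to\infty$. So $\max_j\mathrm{err}_A(z_j)=o(\ell)$.

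Suppose an $a$-label DP reconstruction had error at most $\ell/2$ on every $z_j$. On input $z_j$ it would land in $\{z:d(z,z_j)<\ell\}$ with probability at least $1/2$. These sets are disjoint, and $d(0,z_j)=\ell$. Applying privacy at the input $0$ gives $1\ge Ne^{-a\ell}/2$, which is false for large $\ell$. ∎

## C Proof of Theorem 5

Write $r=\mathrm{risk}_{\mathbf P}(L)$. None of the constructions below depends on $\mathbf P$. For fixed features, the output distributions of $L$ satisfy
$$\mathrm{KL}(L(y)\|L(y'))\le(T/n)\,d(y,y').\tag{11}$$
For a central learner this follows from Definition 1. For a local learner it follows from Fact 1 and $K(\epsilon)\le\epsilon^2$. We draw the unlabeled examples that $L$ needs once, and reuse them in every run of $L$.

*From a learner to a reconstruction.* Put $\theta=\gamma/12$, and let $N$ be the least even integer that is at least $\max\{2n,m/\theta\}$. Consider a pool of $N$ independent examples from $\mathbf P$, with label vector $Y$. Define a reconstruction $M_0$ of the pool's labels as follows. From each half of the pool choose $n$ random examples, train $L$ on them, and use the result to predict the other half.

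Then $\mathbf E\,\mathrm{err}_{M_0}(Y)=Nr$. Each label is used with probability $2n/N$. So by (11) and convexity, $M_0$ satisfies the hypothesis of Lemma 2 with $\kappa=2T/N$. For each $s\in(0,1)$ and each choice of the features, that lemma gives an $a_0$-label DP reconstruction $M$ with
$$a_0=\frac{4T}{sN},\qquad\mathbf E\,\mathrm{err}_M(Y)\le\frac{Nr}{1-s}.\tag{12}$$

*Reading few labels.* Suppose a score is a sum of independent per-user terms and satisfies (1) with equality, with constants $b_1,c_1$. Keep only the terms in a uniformly random set $S$ of $k$ users, and let $\lambda=k/N$.

By [14, Theorem 4], a continuous convex function of a sample sum has no larger expectation under sampling without replacement than under sampling with replacement. So for any set $D$ of users,
$$\mathbf E\,e^{-b_1|S\cap D|}\le\Big(1-\frac{|D|}N(1-e^{-b_1})\Big)^k\le\exp\Big(-\frac{\lambda b_1}{1+b_1}|D|\Big).$$
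Hence the restricted score satisfies (1) with
$$b=\frac{\lambda b_1}{1+b_1},\qquad c=\lambda c_1.\tag{13}$$
A learner can realize this experiment by placing $k$ labeled examples at random positions of the pool and filling the other positions with unlabeled examples.

*Part 1.* Take $s=\theta$ and $k=m$, and use the score from the proof of Theorem 1 with this $\theta$. Since $\epsilon\le1$, we have $b_1\le c_1\le\theta$ and $B_{\mathcal Y}(\epsilon)\ge\epsilon^2/17$. By (5) and (13),
$$c\le(1+\theta)^2b,\qquad b\ge\lambda\theta\epsilon^2/34.$$
So $a_0\le\theta b$ whenever $m\epsilon^2\ge136\,T/\theta^3$, which holds for a large enough $C$.

To classify a point, put it at a uniformly random position outside $S$. Run the attack of Lemma 1 for the resulting features, and return the label it assigns to that position. Doing this for every point of $\mathcal X$ defines a classifier, which depends on the labels only through the $m$ noisy reports.

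For a fresh test example, the pool is i.i.d. and independent of $S$ and of the test position. So the risk is at most the attack's expected error divided by $N-m\ge(1-\theta)N$. By Lemma 1 and (12), it is at most
$$\frac{\theta+(1+\theta)^2}{(1-\theta)^3}\,r\le e^{7\theta}r\le(1+\gamma)\,r.$$

*Part 2.* Here the entire classifier must be private, so we use two stages. Each uses its own $k=\lfloor m/2\rfloor\ge m/3$ labeled examples. For a large enough $C$ we have $ka\ge128\,T/\gamma^2$.

In the first stage, take $s=1/2$. Let the score be $a/2$ times the number of disagreements with the true labels in $S$. Then $b_1=c_1=a/2$, so (13) gives $b\ge\lambda a/3$ and $c=\lambda a/2$. Also $a_0=8T/N\le\lambda a/6$. The attack of Lemma 1 is an exponential mechanism, so it is $a$-label DP. By that lemma and (12), its output $Z$ satisfies
$$\mathbf E\,d(Y,Z)\le8Nr.$$

Given the pool and $Z$, let $\nu$ be the distribution of the classifier obtained by training $L$ on $n$ random pool examples labeled by $Z$. Let $\rho$ be the corresponding distribution under the true labels $Y$. The learner can compute $\nu$, while $\rho$ is used only in the analysis. By (11) and convexity,
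$$\mathbf E\,\mathrm{KL}(\rho\|\nu)\le(T/N)\,\mathbf E\,d(Y,Z)\le8T.$$
If $\mathcal R(f)$ denotes the error probability of $f$ under $\mathbf P$, then also $\mathbf E\,\mathbf E_{f\sim\rho}\mathcal R(f)=r$.

In the second stage, let $\ell(f)$ be the number of mistakes of $f$ on the other $k$ labeled examples. Put $t=\gamma a/4$, and output $f$ with probability $p(f)\propto\nu(f)e^{-t\ell(f)}$. This step is $2t$-label DP in the new labels and depends on the earlier labels only through $Z$. So the whole learner $L'$ is $a$-label DP.

Let $\tau=k(1-e^{-t})\ge kt/(1+t)$. For each fixed $f$, we have $\mathbf E\,e^{-t\ell(f)}\le e^{-\tau\mathcal R(f)}$. As in (4),
$$\tau\sum_fp(f)\,\mathcal R(f)\le\log\sum_f\nu(f)\,e^{\tau\mathcal R(f)-t\ell(f)}-\log\sum_f\nu(f)\,e^{-t\ell(f)}.$$
The second sample is independent of $\nu$ and $\rho$. So the first term on the right has expectation at most zero, and by (7) the second has expectation at most $(tk+8T)\,r$, where we use the sharper form $\mathbf E\,\mathrm{KL}(\rho\|\nu)\le(T/N)\cdot8Nr=8Tr$ of the bound above. Therefore
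$$\mathrm{risk}_{\mathbf P}(L')\le(1+t)\Big(1+\frac{8T}{tk}\Big)r\le\Big(1+\frac\gamma4\Big)^2r\le(1+\gamma)\,r.\qquad∎$$
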